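# The Exact Low-SNR Sum Capacity of the Symmetric BPSK and Peak-Limited Gaussian Interference Channel for $2/3\le a<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric two-user Gaussian interference channel with cross power gain $a$, whose inputs are BPSK symbols of power $P$ or, more generally, have amplitude at most $\sqrt P$. For every $2/3\le a<1$ and all $P$ below a positive threshold depending on $a$, we prove that the sum capacity equals exactly the single-user BPSK capacity at signal-to-noise ratio $2P$. It is attained by concatenating outer codes with the length-two repetition code at one sender and with its coset at the other. For every $1/2<a<1$ and all $P$ below an explicit threshold, this rate strictly exceeds the Han–Kobayashi sum rate, optimized over all admissible inputs, auxiliary variables and time sharing. The converse holds for input processes with arbitrary memory.

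## I. Introduction

In an interference channel (IC), two senders share a medium and each addresses its own receiver. The capacity problem goes back to Shannon [1] and Ahlswede [2]. The standard inner bound is the Han–Kobayashi (HK) region [3], [4]. For the Gaussian interference channel (GIFC) with average power constraints, it is within one bit of capacity [5]. It also attains the sum capacity under strong interference [3] and under noisy interference [6], [7]. However, Nair, Xia and Yazdanpanah [8] found discrete channels on which two-letter coding beats the HK region. More recently, non-Gaussian inputs were shown to beat the Gaussian-input HK region of a GIFC [9]. Neither counterexample comes with a matching converse.

In [10], Lin, Ma, Huang and Bai expressed the capacity region of a general IC as a union of rectangles indexed by pairs of independent input processes. They inferred that structured interference should be exploitable. As evidence, they evaluated a symmetric GIFC with binary phase-shift keying (BPSK) and an inner convolutional code. Their work leaves two questions. Can an inner code achieve more than HK rate splitting? Which input processes are optimal?

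We answer both for their channel model at low signal-to-noise ratio (SNR). A rate-$1/2$ inner code beats the HK sum rate when $1/2<a<1$. When $2/3\le a<1$, no pair of input processes has a larger sum rate, even if BPSK is relaxed to a peak constraint. This is an equality on an interval of SNR values, not an asymptotic expansion. To our knowledge, it is the first sum capacity of a scalar two-user Gaussian IC that is known exactly and lies outside the HK region.

The inner code divides the frequency band between the senders. Under average power constraints, Gaussian spectral shaping adds nothing to HK coding with power control [11]. A peak constraint rules out the power boost behind that equivalence.

The main work is the converse. It uses the I-MMSE relation [12], [13] and excess estimation error, as in [14]. One step adapts the comparison of separate and summed observations in the entropy power proof of [15]. Another uses the monotonicity behind Hu's Gaussian covariance inequality for convex functions [16].

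Sec. II gives the model and the tools. Sec. III determines the sum capacity. Sec. IV compares it with the HK region, and Sec. V concludes.

## II. Basic Definitions and Problem Statement

### A. Peak-Limited GIFC

Logarithms are natural. For $k\in\{1,2\}$, let $k'$ be the other index. The channel is
$$Y_k=\sqrt P\,X_k+\sqrt{aP}\,X_{k'}+Z_k ,$$
where the noise $Z_k$ is i.i.d. standard Gaussian. The input alphabet $\mathcal X$ is $\{-1,1\}$ (BPSK) or $[-1,1]$ (peak-limited).

**Definition 1.** A code of length $n$ consists of two codebooks in $\mathcal X^n$, indexed by independent uniform messages, and two decoders. Decoder $k$ estimates message $k$ from $Y_k^n$. A rate pair is achievable if codes of at least these asymptotic rates have vanishing average error probabilities. The sum capacity $C_{\rm sum}(a,P)$ is the supremum of $R_1+R_2$ over achievable pairs.

Let $C_B(t)=I(S;\sqrt t\,S+Z)$, where $S$ is a uniform sign and $Z$ is standard Gaussian. Write $f=\tanh$, applied coordinatewise to vectors. The BPSK formulas of [12] give
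$$C_B(2P)=\int_0^P(1-\varphi(t))\,dt,\qquad \varphi(t):=\mathbb E f(2t+\sqrt{2t}Z)=\mathbb E f^2(2t+\sqrt{2t}Z)\le 2t. \tag{1}$$

### B. Preliminaries on Gaussian Observations

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius product and norm. For a random vector, $\|\xi\|^2=\mathbb E|\xi|^2$.

**Definition 2.** Let $X_1,X_2\in\mathbb R^n$ be independent, centered and finitely supported. For $\Lambda=\begin{pmatrix}t_1&\tau\\ \tau&t_2\end{pmatrix}\succeq0$, let $(B_1,B_2)\sim N(0,\Lambda\otimes I)$ be independent of them. Set
$$y_k^\circ=t_kX_k+B_k,\qquad y_k=y_k^\circ+\tau X_{k'},\qquad y=(y_1,y_2),\qquad \hat x_k=\mathbb E[X_k|y_k^\circ].$$
Define $I_k(t_k)=I(X_k;y_k^\circ)$ and $\Phi(\Lambda)=I(X_1,X_2;y)$, and let
$$L(\Lambda)=I_1(t_1)+I_2(t_2)-\Phi(\Lambda),\qquad c(\Lambda)=\mathbb E\langle\hat x_1,\hat x_2\rangle .$$

Receiver 1 corresponds to $\Lambda_1=P\begin{pmatrix}1&\sqrt a\\ \sqrt a&a\end{pmatrix}$. Receiver 2 corresponds to $\Lambda_2$, which has the diagonal entries exchanged. By the chain rule,
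$$I(X_k;Y_k)=I_k(P)-L(\Lambda_k). \tag{2}$$

We use three standard facts.

* **(G1)** [12], [13]. Along any segment of positive semidefinite matrices, $d\Phi=\frac12\operatorname{tr}(M\,d\Lambda)$, where $M_{jk}=\mathbb E\langle X_j-\mathbb E[X_j|y],X_k-\mathbb E[X_k|y]\rangle$. In particular, $I_k'=\frac12\|X_k-\hat x_k\|^2$.
* **(G2)** Gaussian interpolation. For Lipschitz functions $p_1,p_2$, we have $\partial_\tau\mathbb E[p_1(B_1)p_2(B_2)]=\mathbb E\langle\nabla p_1(B_1),\nabla p_2(B_2)\rangle$. Hence $|\operatorname{Cov}(p_1(B),p_2(B))|\le t\sup|\nabla p_1|\,\mathbb E|\nabla p_2(B)|$ for $B\sim N(0,tI)$.
* **(G3)** Hermite expansion [17]. For functions of $B_1$ and $B_2$, components of different degrees are orthogonal. Components of degree $j$ have correlation at most $(|\tau|/\sqrt{t_1t_2})^j$ in absolute value.

## III. The Sum Capacity of the Peak-Limited GIFC

**Theorem 1.** For every $a\in[2/3,1)$ there is $P_0(a)>0$ such that, for both input alphabets,
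$$C_{\rm sum}(a,P)=C_B(2P)\qquad\text{for all }0<P\le P_0(a).$$

For the converse, we compare arbitrary inputs with inputs confined to orthogonal subspaces. Leaving these subspaces can increase $I_1+I_2$, but it increases the losses $L$ by more. Every error term will be proportional to a defect $\Omega$ that vanishes for the optimal inputs. This is why the result is exact.

Fix $n$ and two independent, finitely supported inputs in $[-1,1]^n$. Let $S_k\in\{\pm1\}^n$ be the sign vector of input $k$. Subtracting the means changes no mutual information, so from now on $X_k$ denotes the *centered* input. Let $K_k$ be its covariance matrix, and let $\delta=2n-\operatorname{tr}K_1-\operatorname{tr}K_2$. Then $|X_{k,i}|\le2$. Since $(1-|x|)^2\le1-x^2$ on $[-1,1]$, we also have $\|X_k-S_k\|^2\le2\delta$.

Put $\mu=P^{-1/4}$ and $\ell=P^{-3/4}$, and assume $\mu\ge6$. Let $Q_k$ project onto the eigenspaces of $K_k$ with eigenvalues above $\mu$. Set
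$$A_k=K_k(I-Q_k)+3Q_k\preceq K_k,\qquad \nu=\sum_k\operatorname{tr}(K_k-A_k),\qquad\kappa=\langle A_1,A_2\rangle\ge0 .$$
Let $\Pi_1$ project onto the positive eigenspace of $A_1-A_2$, and let $\Pi_2=I-\Pi_1$. Write
$$T_k=A_k-2\Pi_k,\quad T=T_1+T_2,\quad \theta_{k,i}=(\Pi_k)_{ii},\quad e_k=\Pi_{k'}X_k,\quad r_k=\Pi_kX_k-S_k .$$

Our reference estimator is
$$g_k(v)=\Pi_kf(2\Pi_kv)+T_kv .$$
At $t_k=t$, define
$$\xi_k=\hat x_k-g_k(y_k^\circ),\qquad m_k(t)=\|\xi_k\|^2,\qquad q_k(t)=\|\Pi_{k'}f(2\Pi_ky_k^\circ)\|^2 .$$
Finally, for $0\le\lambda\le1$, let
$$D(\lambda)=\frac1{2P^2}\int_0^{\lambda P}(m_1+m_2)\,dt,$$
$$\Omega=\kappa+D(1)+\|T\|^2+\nu+\delta+\frac1{2P^2}\int_0^P(q_1+q_2)\,dt .$$

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $P\to0$. **They are uniform in $n$, in the input laws, and in all $\Lambda$ with entries in $[0,P]$.** For vectors and matrices they bound $\|\cdot\|$. Note that $P^2\mu^2=o(P)$. We drop the index $k$ when only one user is involved.

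The proof rests on seven lemmas.

**Lemma 1.** We have $L\ge0$, and $c$ is nondecreasing in $\tau$. Moreover,
$$dL=c\,d\tau-\tfrac12\operatorname{tr}(\Gamma\,d\Lambda), \tag{3}$$
where $\Gamma\succeq0$ has entries $\mathbb E\langle d_j,d_k\rangle$ with $d_k=\hat x_k-\mathbb E[\hat x_k|y]$.

*Proof of Lemma 1.* Given $X_{k'}$, the statistic $y_k^\circ$ is sufficient for $X_k$. Thus $I_k=I(X_k;y|X_{k'})$, which gives $L\ge0$, and $\hat x_k=\mathbb E[X_k|y,X_{k'}]$. Orthogonality now gives
$$M_{kk}=\|X_k-\hat x_k\|^2+\Gamma_{kk},\qquad M_{12}=-\mathbb E\langle\mathbb E[\hat x_1|y],\mathbb E[\hat x_2|y]\rangle=-c+\Gamma_{12}.$$
So (3) follows from (G1).

Next, $c=\mathbb E\langle H_1(B_1),H_2(B_2)\rangle$, where $H_k(B_k)=\mathbb E[\hat x_k|B_k]$. The Jacobian of $H_k$ is an average of posterior covariance matrices, so it is positive semidefinite. By (G2), $\partial_\tau c=\mathbb E\langle\nabla H_1,\nabla H_2\rangle\ge0$. ∎

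**Lemma 2.** The quantities $\|T_k\|^2$, $\|e_k\|^2$, $\|r_k\|^2$ and $\sum_i(\theta_{k,i}-\frac12)^2$ are $O(\Omega)$. Also $\operatorname{tr}Q_k=O(\Omega/\mu)$, and $\|T_jX_k\|^2=O(\mu^2\Omega)$ for all $j,k$.

*Proof of Lemma 2.* Work in an eigenbasis of $A_1-A_2$, with eigenvalues $\omega_i$. Let $\sigma_i\ge|\omega_i|$ be the diagonal entries of $A_1+A_2$ in this basis. Then
$$\sum_i(\sigma_i-|\omega_i|)^2\le\sum_i(\sigma_i^2-\omega_i^2)\le4\kappa,\qquad\sum_i(\sigma_i-2)^2\le\|T\|^2 .$$
Hence $\|T_1-T_2\|^2=\sum_i(|\omega_i|-2)^2=O(\Omega)$, which bounds $\|T_k\|$. Treating $\sigma_i\ge1$ and $\sigma_i<1$ separately gives
$$\|e_1\|^2+\|e_2\|^2\le\nu+\tfrac12\sum_i(\sigma_i-|\omega_i|)\le\nu+2\kappa+\tfrac12\|T\|^2 .$$
The bound on $r_k=X_k-S_k-e_k$ follows.

In the standard basis, $2\theta_{k,i}-1=(A_k)_{ii}-1-(T_k)_{ii}$. The numbers $1-(A_k)_{ii}$ lie in $[0,1]$ and sum to at most $\delta+\nu$. This bounds $\sum_i(\theta_{k,i}-\frac12)^2$.

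Finally, $\mu\operatorname{tr}Q_k\le\operatorname{tr}(K_kQ_k)\le2\nu$. Therefore $\|T_jX_k\|^2\le\mu\|T_j\|^2+2(\mu+2)^2\nu$. ∎

**Lemma 3.** Write $u_k=2\Pi_ky_k$, $g_k=g_k(y_k)$ and $\varphi_k=\varphi(t_k)$. Then
$$\mathbb E[g_k|X_1,X_2]=\varphi_kX_k+O(P\mu\sqrt\Omega), \tag{4}$$
$$\mathbb Ef^2(u_k)=\varphi_k\mathbf 1+O(P\sqrt\Omega),\qquad \mathbb E\nabla g_k=A_k-2\varphi_k\Pi_k+O(P\sqrt\Omega), \tag{5}$$
$$\mathbb E\langle g_j,g_k\rangle=\mathbb E\langle\Pi_jf(u_j),\Pi_kf(u_k)\rangle+\Lambda_{jk}\big(\langle A_j,A_k\rangle-4\langle\Pi_j,\Pi_k\rangle\big)+o(P\Omega). \tag{6}$$

*Proof of Lemma 3.* For $t=t_k$, define
$$F(z,\theta)=\mathbb Ef(z+2\sqrt{t\theta}Z),\qquad G(z,\theta)=\mathbb Ef^2(z+2\sqrt{t\theta}Z).$$
Both functions have bounded $z$-derivatives of every order, and both satisfy $\partial_\theta=2t\,\partial_z^2$. By (1), $F(\pm2t,\frac12)=\pm\varphi$ and $G(\pm2t,\frac12)=\varphi$.

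Given the inputs, $u_{k,i}$ is Gaussian with mean $2tS_{k,i}+2tr_{k,i}+2\tau e_{k',i}$ and variance $4t\theta_{k,i}$. Lemma 2 therefore gives $\mathbb E[f(u_k)|X_1,X_2]=\varphi_kS_k+O(P\sqrt\Omega)$, and hence (4). It also gives the first part of (5). The second part follows from
$$\nabla g_k=A_k-2\Pi_k\operatorname{diag}(f^2(u_k))\Pi_k. \tag{7}$$

Split $y_j$ into signal and noise. Applying (4) to the signal and Gaussian integration by parts to the noise gives
$$\mathbb E\langle g_k,T_jy_j\rangle=\Lambda_{jk}\langle A_k+\varphi_k(K_k-2\Pi_k),T_j\rangle+O(P^2\mu^2\Omega).$$
Here $\langle K_k-2\Pi_k,T_j\rangle=\langle T_k,T_j\rangle+\langle K_k-A_k,T_j\rangle=O(\mu\Omega)$. So the right side equals $\Lambda_{jk}\langle A_k,T_j\rangle+o(P\Omega)$. Similarly, $\mathbb E\langle T_jy_j,T_ky_k\rangle=\Lambda_{jk}\langle T_j,T_k\rangle+o(P\Omega)$. Expanding $\mathbb E\langle g_j-T_jy_j,\,g_k-T_ky_k\rangle$ now proves (6). ∎

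The function $\tanh$ saturates, so we must control rare large coordinates of the projected inputs.

**Lemma 4.** For $w=\Pi_jX_k$ and all $j,k$, we have $\sum_i\mathbb E[w_i^2;\,|w_i|>\ell]=o(\Omega)$.

*Proof of Lemma 4.* Choose $t\in[P/2,P]$ with $\sum_k(m_k(t)+q_k(t))\le4P\Omega$, and take $\Lambda=tI$. Obtain $V$ from $\Pi_1$ by replacing every entry of modulus at least $1/8$ with zero. The rows of the symmetric matrix $\Pi_1-V$ have $\ell^1$ norm at most 8. Thus $V$ has operator norm at most 9.

*1) We first show that $\|V\|^2=O(\Omega/P^2)$.* Write $\theta_i=\theta_{1,i}$ and $\zeta_i=(\Pi_1B_1)_i/\sqrt{t\theta_i}$. If $\theta_i=0$, let $\zeta_i$ be a new independent standard Gaussian. With $\rho_{ij}=\mathbb E\zeta_i\zeta_j$, we have
$$(\Pi_1)_{ij}=\sqrt{\theta_i\theta_j}\,\rho_{ij},\qquad \sum_j\theta_j\rho_{ij}^2\le1 .$$
Summing over $i$ and symmetrizing gives $\sum_{i,j}\sqrt{\theta_i\theta_j}\,\rho_{ij}^2\le n$.

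Let $v=f(2tS_1+\sqrt{2t}\,\zeta)$. Lemma 2 gives $\|v-f(u_1)\|^2=O(P\Omega)$, so $\|\Pi_2v\|^2=O(P\Omega)$. Given the input, the degree-three Hermite component of $v_i$ is $\gamma(\zeta_i^3-3\zeta_i)$, where
$$\gamma=\tfrac16(2t)^{3/2}\,\mathbb Ef'''(2t+\sqrt{2t}Z).$$
This coefficient does not depend on $S_{1,i}$, because $f'''$ is even. Since $f'''(0)=-2$, $\gamma^2$ is at least a constant times $P^3$. Keeping only this component gives
$$\frac{\|\Pi_2v\|^2}{6\gamma^2}\ge n-\sum_{i,j}\sqrt{\theta_i\theta_j}\,\rho_{ij}^4\ge\sum_{i,j}(\Pi_1)_{ij}^2(1-\rho_{ij}^2).$$
A nonzero entry of $V$ with $\theta_i,\theta_j\ge1/4$ has $\rho_{ij}^2\le1/4$. Only $O(\Omega)$ indices have $\theta_i<1/4$, and each row of $V$ has norm at most 1. The claim follows.

*2) Large coordinates can be detected.* Fix $k$, and put $z=VX_k$ and $N=VB_k/t$. Then $N_i$ has variance $\eta_i/t$, where $\eta_i\le1$ is the squared norm of row $i$ of $V$. Let
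$$h_i=\operatorname{sgn}(z_i+N_i)\,\big(|z_i+N_i|-\ell/4\big)_+ ,$$
which is a function of $y_k^\circ$.

The coordinates of $z$ differ by at most 17 from those of $r_1$ (if $k=1$) or $e_2$ (if $k=2$). Hence $\sum_i\mathbb E[z_i^2;|z_i|>\ell/8]=O(\Omega)$. Since $t\ell^2\ge P^{-1/2}/2$, Gaussian tail bounds give
$$\mathbb E[N_i^2;|N_i|>\ell/8]=O(P^3\eta_i),\qquad\Pr\{|N_i|>\ell/8\}=O(P^3).$$
Together with step 1, these imply
$$\|h\|^2=O(\Omega),\qquad\sum_i\eta_i\Pr\{h_i\ne0\}=O(P\Omega).$$

Because $h$ is a function of the observation,
$$\mathbb E\langle z,h\rangle=\mathbb E\langle V\xi,h\rangle+\mathbb E\langle V\mathbb E[g|X],h\rangle+\sum_i\mathbb E\operatorname{Cov}\big((Vg)_i,h_i\,|\,X\big).$$
The first term is $O(\sqrt P\,\Omega)$. By (4), the second is $\varphi\,\mathbb E\langle z,h\rangle+O(P\mu\Omega)$. The map $g$ is $O(\mu)$-Lipschitz, so (G2) bounds the third by $O(\mu)\sum_i\eta_i\Pr\{h_i\neq0\}$. Therefore $\mathbb E\langle z,h\rangle=o(\Omega)$.

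On the other hand, $z_i\mathbb E[h_i|X]$ is always nonnegative, and it is at least $z_i^2/2$ when $|z_i|>\ell/2$. Thus $\sum_i\mathbb E[z_i^2;|z_i|>\ell/2]=o(\Omega)$. The coordinates of $\Pi_1X_k-z$ and $\Pi_2X_k+z$ are bounded by 18, which finishes the proof. ∎

**Lemma 5.**
$$\frac{I_1(P)+I_2(P)-nC_B(2P)}{P^2}\le\frac\kappa2-D(1)-\frac14\big(\Omega-\kappa-D(1)\big)+o(\Omega).$$

*Proof of Lemma 5.* Take $\Lambda=tI$. For one user, let $W=2\mathbb E\langle X,g\rangle-\|g\|^2$, so that
$$\|X-\hat x\|^2=\operatorname{tr}K-W-m. \tag{8}$$
Put $x_i=(\Pi X)_i$ and $\chi(x,\theta)=2xF(2tx,\theta)-G(2tx,\theta)-4tx^2$. By (6),
$$W=\sum_i\mathbb E\chi(x_i,\theta_i)+q+t\big(2\langle K,A\rangle-\|A\|^2+4\operatorname{tr}\Pi\big)+o(P\Omega).$$

With $z=2tx$ and $F_z=1-G$, differentiation gives
$$\chi_{xx}=-8tG+4tzF_{zz}-4t^2G_{zz},\qquad\chi_\theta=2zF_{zz}-2tG_{zz}.$$
We have $G\le z^2+4t$ and $F_{zz}=O(|z|)$. It follows that $\chi_{xx}$, $\chi_{x\theta}$ and $\chi_{\theta\theta}$ are $O(P^{5/4})$ for $|x|\le\ell$ and $\theta\in[0,1]$. Since $\chi$ is even in $x$, also $\chi_x(1,\frac12)=O(P^{5/4})$.

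Expand $\chi(x_i,\theta_i)$ to first order at $(S_i,\frac12)$. For $|x_i|\le\ell$, the remainders sum to $o(P\Omega)$ in expectation by Lemma 2. For $|x_i|>\ell$, each remainder is $O(Px_i^2)$, so Lemma 4 gives the same bound. The terms linear in $r$ also contribute $o(P\Omega)$, because
$$2\mathbb E\langle S,r\rangle=\|\Pi X\|^2-n-\|r\|^2=O(\Omega).$$
Thus
$$\sum_i\mathbb E\chi(x_i,\theta_i)=n(\varphi-4t)+\chi_\theta(1,\tfrac12)\big(\operatorname{tr}\Pi-\tfrac n2\big)+o(P\Omega).$$

The $\chi_\theta$ terms cancel when the two users are added. Since $\operatorname{tr}T=-\delta-\nu$,
$$\sum_k\big(2\langle K_k,A_k\rangle-\|A_k\|^2\big)=\|A_1\|^2+\|A_2\|^2+6\nu=4n+\|T\|^2-2\kappa-4\delta+2\nu .$$
Consequently,
$$W_1+W_2=2n\varphi+q_1+q_2+t\big(\|T\|^2-2\kappa-4\delta+2\nu\big)+o(P\Omega).$$
Insert this in (8) and integrate, using (G1) and (1). The left side of the lemma equals
$$\frac\kappa2-D(1)-\frac{\|T\|^2}4-\frac\nu2-\Big(\frac1{2P}-1\Big)\delta-\frac1{2P^2}\int_0^P(q_1+q_2)\,dt+o(\Omega).\qquad∎$$

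**Lemma 6.** On $[0,1]$, the function $D$ is within $o(\Omega)$ of a convex function.

*Proof of Lemma 6.* Realize $y^\circ_t=tX+B_t$ with a Brownian motion $B$. In the filtration of $y^\circ$, the process $\hat x_t$ is a martingale and $y^\circ_t-\int_0^t\hat x_s\,ds$ is a Brownian motion. By Itô's formula and $f''=-2ff'$, the process $g(y_t^\circ)$ has drift
$$b=2\Pi\big[f'(u)\odot(\Pi\hat x-2\theta\odot f(u))\big]+T_k\hat x ,$$
where $u=2\Pi y^\circ$ and $\odot$ is the coordinatewise product. Since
$$\Pi\hat x-f(u)=\Pi\xi+\Pi T_ky^\circ-(I-\Pi)f(u),$$
Lemma 2 gives $\|b\|^2=O(m+q+\mu^2\Omega)$. Hence $\|\int_0^tb\,ds\|^2=o(P\Omega)$ for $t\le P$.

The process $\xi_t+\int_0^tb\,ds$ is a martingale, so its squared norm $\tilde m(t)$ is nondecreasing. By Cauchy–Schwarz, $\int_0^P|m-\tilde m|\,dt=o(P^2\Omega)$. Replacing each $m_k$ with $\tilde m_k$ in the definition of $D$ gives the convex function. ∎

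**Lemma 7.** Let $\xi_k'=\hat x_k-g_k(y_k)$ and $m_k=m_k(t_k)$. Then $\|\xi_k'-\xi_k\|^2=o(P\Omega)$ and
$$c(\Lambda)\ge\tau\kappa+\mathbb E\langle\xi_1',\xi_2'\rangle-o(P\Omega). \tag{9}$$
If $t_1,t_2\ge P/2$, then also
$$c(\Lambda)\ge\tau\kappa-\frac{\tau^2}{t_1t_2}\sqrt{m_1m_2}-o(P\Omega+m_1+m_2). \tag{10}$$

*Proof of Lemma 7.* We have $|\xi_k'-\xi_k|\le2\tau|e_{k'}|+\tau|T_kX_{k'}|$, so the first claim follows from Lemma 2.

*1) Proof of (9).* Each $g_k=g_k(y_k)$ is a function of $y$. Therefore
$$c=\mathbb E\langle g_1,X_2\rangle+\mathbb E\langle X_1,g_2\rangle-\mathbb E\langle g_1,g_2\rangle+\mathbb E\langle\xi_1',\xi_2'\rangle .$$
By (6), $\mathbb E\langle g_1,g_2\rangle=\tau\kappa+o(P\Omega)$. The vector $X_2$ is centered and independent of $u^\circ=2\Pi_1y_1^\circ$. Using $f'=1-f^2$, we obtain
$$\mathbb E\langle g_1,X_2\rangle=\tau\langle A_1,K_2\rangle-2\tau\sum_i\mathbb E\Big[e_{2,i}^2\int_0^1f^2(u_i^\circ+2v\tau e_{2,i})\,dv\Big].$$

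The part of the sum with $|e_{2,i}|>\ell$ is $o(\Omega)$ by Lemma 4. On the remaining part, the integrand is at most $2f^2(u_i^\circ)+8P^2\ell^2$. The vector with entries $\mathbb E[e_{2,i}^2;|e_{2,i}|\le\ell]$ has norm $O(\ell\sqrt\Omega)$. By independence and (5), this part is $O(P+P\ell+P^2\ell^2)\,\Omega=o(\Omega)$.

Finally, $\langle A_1,K_2\rangle\ge\kappa$. The term $\mathbb E\langle X_1,g_2\rangle$ is bounded in the same way, and (9) follows.

*2) Proof of (10).* We may replace $\xi'_k$ with $\xi_k$ in (9), within the allowed error. As the inputs are independent,
$$\mathbb E\langle\xi_1,\xi_2\rangle=\mathbb E\big\langle\mathbb E[\xi_1|B_1],\mathbb E[\xi_2|B_2]\big\rangle .$$
We apply (G3). Degree zero contributes $o(P\Omega)$, because $\mathbb E\xi_k=O(P\mu\sqrt\Omega)$ by (4). Degrees two and higher contribute at least $-\tau^2\sqrt{m_1m_2}/(t_1t_2)$.

Degree one contributes $\tau\langle J_1,J_2\rangle$, where, for each user,
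$$J=\mathbb E\operatorname{Cov}(X|y^\circ)-\mathbb E\nabla g(y^\circ)=K-\mathbb E[\hat xX^\top]-\mathbb E\nabla g(y^\circ).$$
This matrix is symmetric and satisfies $t\|J\|^2\le m$. Every random vector $w$ obeys $\|\mathbb E[wX^\top](I-Q)\|^2\le\mu\|w\|^2$. Hence (4) and (5) give
$$J(I-Q)=-\varphi\,(A-2\Pi)(I-Q)+O\big(\sqrt{\mu m+P^2\mu^3\Omega}\big).$$
By (7), $\mathbb E\nabla g\preceq A$, so $J^+:=QJQ+3Q\succeq0$. Lemma 2 now yields
$$\|J-J^+\|^2=O(\mu m+P^2\mu^3\Omega+\Omega/\mu)=o(\Omega+m/P).$$
Since $\langle J_1^+,J_2^+\rangle\ge0$, we conclude that $\tau\langle J_1,J_2\rangle\ge-o(P\Omega+m_1+m_2)$ for $0\le\tau\le P$. ∎

We can now assemble these estimates.

*Proof of Theorem 1.*

**1) Achievability.** In each pair of channel uses, sender 1 transmits $(U_1,U_1)$ and sender 2 transmits $(U_2,-U_2)$, with $U_k\in\{\pm1\}$. Receiver 1 adds its two outputs, and receiver 2 subtracts them. After division by $\sqrt2$, receiver $k$ observes $\sqrt{2P}\,U_k+Z$ with no interference. Capacity-achieving outer codes give each user the rate $\frac12C_B(2P)$.

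**2) Converse.** By Fano's inequality and (2), it suffices to prove, for all $n$ and all independent finitely supported inputs, that
$$I_1(P)+I_2(P)-P^2\mathcal L\le nC_B(2P),\qquad\mathcal L:=\frac{L(\Lambda_1)+L(\Lambda_2)}{P^2}\ge0. \tag{11}$$
We derive two lower bounds on $\mathcal L$.

*First bound.* In Lemma 1 we have $d_k=\xi_k'-\mathbb E[\xi_k'|y]$. Thus $\Gamma$ is dominated by the Gram matrix of $(\xi_1',\xi_2')$. Along the ray through $\Lambda_1$ we have $d\Lambda\succeq0$, so (3) and (9) give
$$dL\ge\big(\tau\kappa-o(P\Omega)\big)\,d\tau-\tfrac12\|\xi_1'\|^2dt_1-\tfrac12\|\xi_2'\|^2dt_2 .$$
Integrate from $s\Lambda_1$ to $\Lambda_1$, and do the same for $\Lambda_2$. For $0\le s\le1$, this yields
$$\mathcal L\ge\frac{L(s\Lambda_1)+L(s\Lambda_2)}{P^2}+a(1-s^2)\kappa-D(1)-D(a)+D(s)+D(sa)-o(\Omega). \tag{12}$$
Taking $s=0$ gives
$$\mathcal L\ge a\kappa-D(1)-D(a)-o(\Omega). \tag{13}$$

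*Second bound.* Choose
$$s=\frac{2a}{1+a},\qquad\tau_0=s\sqrt a,\qquad\Delta=\sqrt{(1-s)(1-sa)}=\frac{(1-a)\sqrt{1+2a}}{1+a}.$$
As $a$ increases, $\tau_0$ increases and $\Delta$ decreases. For $a\ge2/3$ we therefore have $\tau_0>0.653$, $\Delta<0.3056$ and $sa\ge8/15$. Since $s+sa=2a$, Lemma 6 gives
$$D(s)+D(sa)\ge2D(a)-o(\Omega). \tag{14}$$

Consider the segment from
$$\Lambda^*=P\begin{pmatrix}1&\tau_0-\Delta\\ \tau_0-\Delta&1\end{pmatrix}$$
to $s\Lambda_1$. The choice of $\Delta$ makes $d\Lambda\preceq0$ on this segment, while $\tau$ increases by $P\Delta$. Lemma 1 then gives $L(s\Lambda_1)\ge\int c\,d\tau$.

On the segment, $\tau>P/3\ge\sqrt{t_1t_2}/3$. Since $c$ is nondecreasing in $\tau$, we may apply (10) at the smaller value $\sqrt{t_1t_2}/3$. This gives
$$c\ge\tfrac13\sqrt{t_1t_2}\,\kappa-\tfrac19\sqrt{m_1m_2}-o(P\Omega+m_1+m_2).$$
By concavity, the average of $\sqrt{t_1t_2}$ over the segment is at least $P(1+\tau_0)/2$. Because $d\tau^2=dt_1\,dt_2$ there,
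$$\int\sqrt{m_1m_2}\,d\tau\le\frac12\int_{sP}^Pm_1\,dt+\frac12\int_{saP}^Pm_2\,dt .$$
Adding the corresponding bound for $\Lambda_2$, we get
$$\frac{L(s\Lambda_1)+L(s\Lambda_2)}{P^2}\ge\frac{\Delta(1+\tau_0)}3\kappa-\frac{2D(1)-D(s)-D(sa)}9-o(\Omega).$$
Combine this with (12), (14) and the identity $a-\tau_0^2=1-a-\Delta^2$. The result is
$$\mathcal L\ge\beta\kappa-\tfrac{11}9\big(D(1)-D(a)\big)-o(\Omega),\qquad\beta=1-a-\Delta^2+\frac{\Delta(1+\tau_0)}3. \tag{15}$$

*Combining the bounds.* Add 11 times (13) to 9 times (15), and use $\mathcal L\ge0$:
$$\mathcal L+D(1)\ge\frac{9\beta+11a}{22}\,\kappa-o(\Omega). \tag{16}$$
The coefficient of $\kappa$ exceeds $1/2$ exactly when
$$\frac{\sqrt{1+2a}}{1+a}\Big(\frac{1+\tau_0}3-\Delta\Big)>\frac29 .$$
The first factor decreases in $a$, and the second increases. On $[2/3,0.7]$ they exceed $0.911$ and $0.245$, respectively. On $[0.7,1)$ they exceed $0.866$ and $0.289$. Both products are larger than $2/9$.

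Now take a convex combination of (16) with the inequality $\mathcal L+D(1)\ge D(1)$, giving the latter a small positive weight. For some $\epsilon_a\in(0,1/4]$ that depends only on $a$,
$$\mathcal L+D(1)\ge\frac\kappa2+\epsilon_a\big(\kappa+D(1)\big)-o(\Omega).$$
Lemma 5 then gives
$$I_1(P)+I_2(P)-P^2\mathcal L\le nC_B(2P)-\big(\epsilon_a-o(1)\big)P^2\Omega. \tag{17}$$
The term $o(1)$ is uniform in $n$ and in the inputs. Hence (11) holds for all $P\le P_0(a)$. ∎

**Remark.** The threshold $P_0(a)$ can be chosen so that the $o(1)$ in (17) is at most $\epsilon_a/2$. Every sequence of codes that attains the sum capacity then has $\Omega/n\to0$ as $n\to\infty$. By Lemma 2, the two codebooks lie in orthogonal subspaces, up to a vanishing fraction of their energy. Orthogonal signaling is therefore necessary as well as sufficient.

## IV. Comparison with the Han–Kobayashi Region

Let $R_{\rm HK}(a,P)$ be the supremum of the sum rate over the single-letter HK region. We allow all inputs in $[-1,1]$, all auxiliary variables $U_1,U_2$, and any time-sharing variable $Q$.

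**Theorem 2.** If $1/2<a<1$ and
$$0<P<\min\Big\{\frac{1-a}{a(1+a)},\ \frac{3(a-1/2)}{(1+a)^3}\Big\},$$
then
$$C_B(2P)-R_{\rm HK}(a,P)\ge\Big(a-\frac12\Big)P^2-\frac{(1+a)^3}3P^3>0 .$$

*Proof of Theorem 2.* Let $X\in[-1,1]$ have variance $v$, and let $Y=\sqrt tX+Z$. The derivative of the MMSE in $t$ is $-\mathbb E[\operatorname{Var}(X|Y)^2]$ by [18], and this is at least $-v$. Integrating twice gives
$$I(X;Y)\ge v\,(t/2-t^2/4). \tag{18}$$
In particular, $C_B(2P)\ge P-P^2$.

Every HK rate pair satisfies [4]
$$R_1+R_2\le I(X_1,U_2;Y_1|U_1,Q)+I(X_2,U_1;Y_2|U_2,Q),$$
where $(U_1,X_1)$ and $(U_2,X_2)$ are independent given $Q$. Put $v_k=\mathbb E\operatorname{Var}(X_k|U_k,Q)\in[0,1]$. We bound $h(Y_k|U_k,Q)$ above by the Gaussian entropy, and $h(Y_k|X_k,U_{k'},Q)$ below by (18). This gives
$$R_1+R_2\le\sum_k\Big[\frac12\log\big(1+(v_k+a)P\big)-v_k\Big(\frac{aP}2-\frac{a^2P^2}4\Big)\Big].$$
The first restriction on $P$ makes each summand increasing in $v_k$ on $[0,1]$. Hence
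$$R_{\rm HK}\le\log\big(1+(1+a)P\big)-aP+\frac{a^2P^2}2. \tag{19}$$
The inequality $\log(1+x)\le x-x^2/2+x^3/3$ completes the proof. ∎

For example, take $a=0.8$ and $P=0.05$. Then (19) gives $R_{\rm HK}<0.0470$ nats, while the inner repetition code achieves at least $0.0475$ nats. We have not evaluated $P_0(a)$ numerically, so we do not claim optimality at this particular SNR.

## V. Conclusions

For $2/3\le a<1$ and sufficiently low SNR, the symmetric BPSK and peak-limited GIFCs have sum capacity exactly $C_B(2P)$, which is strictly above the HK sum rate. In this regime, the sum-rate optimization over input processes posed in [10] is solved by an inner code of length two.

Theorem 1 cannot extend to $a<1/2$. There, i.i.d. BPSK with interference treated as noise achieves $P-(a+\frac12)P^2+O(P^3)$, which exceeds $C_B(2P)=P-P^2+O(P^3)$ for small $P$. Our converse does not cover $1/2\le a<2/3$, and that range remains open.

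## References

[1] C. E. Shannon, "Two-way communication channels," *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, 1961.

[2] R. Ahlswede, "The capacity region of a channel with two senders and two receivers," *Ann. Probab.*, 1974.

[3] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, 1981.

[4] H.-F. Chong, M. Motani, H. K. Garg and H. El Gamal, "On the Han–Kobayashi region for the interference channel," *IEEE Trans. Inf. Theory*, 2008.

[5] R. Etkin, D. Tse and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, 2008.

[6] X. Shang, G. Kramer and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory*, 2009.

[7] "An exact universal noisy-interference region in reduced parameters for the two-user Gaussian interference channel," arXiv:2612.33640, 2026.

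[8] C. Nair, L. Xia and M. Yazdanpanah, "Sub-optimality of the Han–Kobayashi achievable region for interference channels," arXiv:1502.02589, 2015.

[9] "A counterexample to the conjectured optimality of Gaussian Han–Kobayashi coding," arXiv:2612.24778, 2026.

[10] L. Lin, X. Ma, X. Huang and B. Bai, "An information-spectrum approach to the capacity region of general interference channel," arXiv:1201.6465, 2012.

[11] C. Nair and D. Ng, "Invariance of the Han–Kobayashi region with respect to temporally-correlated Gaussian inputs," *IEEE Trans. Inf. Theory*, 2019.

[12] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[13] G. Reeves, H. D. Pfister and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," *Proc. IEEE ISIT*, 2018.

[14] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, 2010.

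[15] S. Verdú and D. Guo, "A simple proof of the entropy-power inequality," *IEEE Trans. Inf. Theory*, 2006.

[16] Y. Hu, "Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities," *J. Theoret. Probab.*, 1997.

[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[18] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.
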